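\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Exact tail conditions for the strong laws of least squares\\ on growing comparison graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares estimators of merit differences are studied when cardinal paired comparisons among infinitely many items accumulate according to a nonrandom schedule, with IID mean zero errors. For finitely many items a first moment is known to suffice for strong consistency. We show that for infinitely many items even a finite variance does not, and we find the exact condition. Let $H(t)=\sup_{z\ge t}z^2\Pp(|\eps|>z)$. The estimator is strongly consistent under every schedule along which the effective resistance tends to zero if and only if $\int^\infty H(t)\,t^{-1}\log t\,dt<\infty$. If the integral diverges, the games of an infinite round robin can be ordered so that every estimated difference is almost surely unbounded. If it converges, a functional central limit theorem also holds, and the strong law extends to fixed--design linear models with an unbounded number of parameters. The law of the iterated logarithm holds under all such schedules if and only if a second, strictly stronger, integral test is met. The necessity proofs rest on growing electrical networks whose currents attain the Menshov--Rademacher bound.
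\end{abstract}

\section{Introduction}

Ratings of players, teams and products are recomputed as results arrive, and new competitors keep entering. The least one can ask of such a system is that, given enough information, the estimated difference between two competitors settles at its true value. This paper determines when least squares meets that requirement.

The items are labelled $1,2,\ldots$ and have arbitrary real merits $\mu_1,\mu_2,\ldots$. A \emph{schedule} is a nonrandom sequence of pairs $(i_e,j_e)$ of distinct items. The outcome of comparison $e$ is
\begin{equation}\label{model}
Y_e=\mu_{i_e}-\mu_{j_e}+\eps_e,\qquad e=1,2,\ldots,
\end{equation}
where the errors are IID with mean zero. The first $n$ comparisons form a multigraph $\mathcal G_n$, from which the least squares estimator (LSE) is computed.

Singh, Iliopoulos and Davidov (2024, Theorem 3.2) settled the case of finitely many items. With no moment beyond the first, the LSE is strongly consistent exactly when the numbers of comparisons diverge along a spanning tree. They also introduced nested graphs with a growing number of items, but for these they treat complete and Erd\H{o}s--R\'enyi graphs and give no almost sure results. On a general graph the variance of an estimated difference is proportional to an effective resistance (Barooah and Hespanha 2009, Chen, Xi and Yu 2024). Jochmans and Weidner (2019) give conditions for asymptotic normality. Error bounds for binary outcomes on general graphs appear in Hendrickx et al.\ (2019), Han et al.\ (2026) and Yang and Ma (2026). These results concern one sample size at a time, and not the trajectory of the estimator.

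Regression theory suggests an answer. Lai, Robbins and Wei (1978, 1979) proved that, with a fixed number of parameters and IID errors of finite variance, a least squares coefficient converges almost surely whenever its variance tends to zero. Lai and Wei (1982) obtained laws of the iterated logarithm under further conditions on the design, and Li (1984) studied consistency with infinitely many parameters. One might therefore expect a finite variance to suffice in \eqref{model}. It does not. We prove the following.

\begin{enumerate}
\item The strong law holds under every schedule with vanishing resistance if and only if the errors pass an explicit integral test (Theorem \ref{thm:slln}). For regular tails the test reads $\E(\eps^2\log_+|\eps|)<\infty$. When it fails, changing only the \emph{order} of the games in a round robin makes all estimated differences diverge.

\item The same test yields a functional central limit theorem, with no assumption on the graphs other than vanishing resistance (Theorem \ref{thm:fclt}). The law of the iterated logarithm has its own necessary and sufficient test (Theorem \ref{thm:lil}).

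\item The first test is also the exact condition under which the theorem of Lai, Robbins and Wei extends to all fixed designs with an unbounded number of parameters (Corollary \ref{cor:lm}).
\end{enumerate}

Our problem belongs to the theory of orthogonal series. That a moment of order $p>2$ suffices for the strong law can be deduced from classical results on lacunary systems, going back to Stechkin (see Kashin and Saakyan 1989 for this theory). To our knowledge the exact tests are new, as is the fact that comparison graphs realize the worst case among all linear models.

Section 2 records elementary facts and Section 3 states the limit theorems. Section 4 gives the maximal inequality behind sufficiency and treats covariates. Section 5 describes the networks behind necessity, and Section 6 is a discussion. Proofs are in the Supplement. The letters $c$ and $C$ denote positive constants whose values may change.

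\section{Least squares on growing graphs: elementary properties}

\begin{condition}\label{c:iid}
The errors are IID copies of a nondegenerate random variable $\eps$ with mean zero.
\end{condition}

Condition \ref{c:iid} is in force throughout, and $\sigma^2=\E(\eps^2)\le\infty$. Fix items $i\ne j$, and consider only those $n$ for which they are connected in $\mathcal G_n$. The LSE of $\mu_i-\mu_j$ is then unique, and its error is
\[
D_n=(\widehat\mu_{i,n}-\widehat\mu_{j,n})-(\mu_i-\mu_j)=\sum_e v_n(e)\eps_e=\langle v_n,\pmb\eps\rangle .
\]
Here $v_n$ is the unit electrical current from $i$ to $j$ when each edge of $\mathcal G_n$ is a unit resistor, and $v_n(e)=0$ for $e>n$. The effective resistance is $R_n=\|v_n\|^2$, so $\mathbb Var(D_n)=\sigma^2R_n$. The next lemma collects standard facts.

\begin{lemma}\label{lem:elem}
(a) If $m\le n$ then $\langle v_m,v_n\rangle=R_n$ and $\|v_m-v_n\|^2=R_m-R_n$. (b) $\max_e|v_n(e)|\le R_n$. (c) $1/R_{n+1}\le 1/R_n+1$, where $1/R_n=0$ if $i$ and $j$ are not yet connected.
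\end{lemma}

Thus $R_n$ decreases to a limit $R_\infty$, and $1/R_n$ plays the part of a sample size. With finitely many items, $R_\infty=0$ for all pairs is the spanning tree condition mentioned above. If $\sigma<\infty$ and $R_\infty=0$, then $D_n\to0$ in probability. By (b) and Lindeberg's theorem, $D_n/\sqrt{R_n}$ is also asymptotically normal. The increments of $D_n$ are uncorrelated by (a), but they are dependent, because a new comparison changes the weights of the old ones.

\section{Large sample theory}

Define the tail envelope
\[
H(t)=\sup_{z\ge t}\,z^2\,\Pp(|\eps|>z)\in[0,\infty].
\]

\begin{condition}\label{c:slln}
$\displaystyle\int_{3}^\infty H(t)\,\frac{\log t}{t}\,dt<\infty$.
\end{condition}

\begin{condition}\label{c:lil}
$\displaystyle\int_{3}^\infty H(t)\,\frac{(\log t)^2}{t\log\log t}\,dt<\infty$.
\end{condition}

Since $t^2\Pp(|\eps|>t)\le H(t)\le\E(\eps^2;|\eps|>t)$, Condition \ref{c:slln} implies $\E(\eps^2\log_+|\eps|)<\infty$ and is implied by $\E(\eps^2\log_+^2|\eps|)<\infty$.

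\begin{theorem}\label{thm:slln}
\begin{enumerate}
\item Suppose that Condition \ref{c:slln} holds. Then, for every schedule and every eventually connected pair, $D_n$ converges with probability one. The limit is zero with probability one if and only if $R_\infty=0$.
\item Suppose that Condition \ref{c:slln} fails. Then there is a schedule in which every two items are compared exactly once, so that $R_\infty=0$ for all pairs, and under which, with probability one,
\[
\limsup_{n\to\infty}|D_n|=\infty\quad\text{for every pair of items.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Replaying the earlier games at each stage of the construction gives the same conclusion with every pair compared infinitely often. The spanning tree condition therefore does not imply the strong law for infinitely many items, even when $\sigma<\infty$.
\end{remark}

\begin{corollary}\label{cor:rank}
Under Condition \ref{c:slln}, consider finitely many items with distinct merits and with $R_\infty=0$ for each pair. With probability one their estimated ranking is correct for all large $n$. If Condition \ref{c:slln} fails and $\eps$ is symmetric, then under the schedule of Theorem \ref{thm:slln}(2) the estimated order of every two items reverses infinitely often, with probability one, whatever the merits.
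\end{corollary}

We turn to the fluctuations of the trajectory. When $R_\infty=0$, let $n(r)=\min\{n:R_n\le r\}$.

\begin{theorem}\label{thm:fclt}
Suppose that Condition \ref{c:slln} holds and $R_\infty=0$. Let $X_r(u)=D_{n(ru)}/(\sigma\sqrt r)$ for $0<u\le1$, and $X_r(0)=0$. Then $X_r\Rightarrow B$ in $D[0,1]$ as $r\to0$, where $B$ is standard Brownian motion. The schedule and the pair may depend on $r$. In particular, for $z>0$,
\[
\Pp\big(|D_n|\le z\sigma\sqrt r\ \text{ for all } n\ge n(r)\big)\to\Pp\big(\max_{0\le u\le1}|B(u)|\le z\big).
\]
\end{theorem}

For example, the margin $2.24\,\sigma\sqrt r$ covers the errors of all future updates with probability close to $0.95$, however many items enter later. By Theorem \ref{thm:slln}(2), Condition \ref{c:slln} cannot be weakened here either.

\begin{theorem}\label{thm:lil}
\begin{enumerate}
\item If Condition \ref{c:lil} holds, then for every schedule and pair with $R_\infty=0$,
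\[
\limsup_{n\to\infty}\frac{\pm D_n}{\sqrt{2R_n\log\log(1/R_n)}}=\sigma\quad\text{with probability one.}
\]
\item If Condition \ref{c:lil} fails, there are a schedule and a pair with $R_\infty=0$ for which $\limsup_n|D_n|/\sqrt{R_n\log\log(1/R_n)}=\infty$ with probability one.
\end{enumerate}
\end{theorem}

\begin{example}
Suppose that the tail is regular, in the sense that $t^2\Pp(|\eps|>t)$ is eventually nonincreasing. Then Conditions \ref{c:slln} and \ref{c:lil} are equivalent, respectively, to
\[
\E(\eps^2\log_+|\eps|)<\infty\qquad\text{and}\qquad \E\Big(\frac{\eps^2\log^2|\eps|}{\log\log|\eps|};\,|\eps|>3\Big)<\infty .
\]
If $\Pp(|\eps|>t)\asymp t^{-2}(\log t)^{-a}$, the variance is finite for $a>1$. The strong law holds for all schedules exactly when $a>2$, and the law of the iterated logarithm exactly when $a>3$. For irregular tails the envelope matters. With $M_k=2^{2^k}$, a symmetric law with $\Pp(|\eps|=M_k)\asymp4^{-k}M_k^{-2}$ and no other atoms or mass violates Condition \ref{c:slln}, although $\E(\eps^2\log_+^b|\eps|)<\infty$ for all $b<2$.
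\end{example}

\section{A maximal inequality and models with covariates}

From now on $M_k=2^{2^k}$. Since $H$ is nonincreasing, Conditions \ref{c:slln} and \ref{c:lil} are equivalent, respectively, to
\begin{equation}\label{series}
\sum_{k\ge0}4^kH(M_k)<\infty\qquad\text{and}\qquad\sum_{k\ge1}\frac{8^k}{k}H(M_k)<\infty .
\end{equation}
The following result takes the place of Kolmogorov's inequality. Unlike the Menshov--Rademacher inequality, it has no factor depending on the number of terms.

\begin{theorem}\label{thm:max}
Let $\sigma\le\theta<\infty$ and $\Lambda=\theta^2+\sum_{k\ge0}4^kH(\theta M_k)$. Let $x_0,\ldots,x_n\in\mathbb R^d$ and $0=t_0\le\cdots\le t_n\le\rho$ satisfy $\|x_l-x_m\|^2\le|t_l-t_m|$ for all $l,m$. Then, with an absolute constant $C$,
\[
\Pp\Big(\max_{m\le n}|\langle x_m-x_0,\pmb\eps\rangle|>y\Big)\le\frac{C\Lambda\rho}{y^2},\qquad y>0 .
\]
\end{theorem}

No graph appears in this statement. Consider any model $Y_e=\sum_kX_{ek}\beta_k+\eps_e$ with a nonrandom design in which each row has finitely many nonzero entries. This includes \eqref{model} with common or item--specific covariates. Fix a linear function of the parameters that is estimable for large $n$, and write $\sigma^2R_n$ for the variance of its LSE, so that $R_n$ depends only on the design.

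\begin{corollary}\label{cor:lm}
The LSE is strongly consistent for every such design and every such function with $R_n\to0$ if and only if Condition \ref{c:slln} holds.
\end{corollary}

\section{Currents in growing networks}

A single large error $\eps_e$ spoils the trajectory if its weight $|v_n(e)|$ is large at some time $n$. We therefore need graphs in which very many edges take turns at carrying a large current. It is convenient to begin with real conductances and continuous time.

An \emph{evolving network} is a finite multigraph with a source and a sink. For $0\le\tau\le1$ it carries continuous nondecreasing conductances $c_\tau(e)\ge0$ and continuous potentials $u_\tau$, equal to $1$ at the source and $0$ at the sink. Write $d_\tau(e)$ for the potential drop along $e$. The currents $c_\tau(e)d_\tau(e)$ must obey Kirchhoff's node law at all other vertices, with net current $\tau$ from source to sink. Each edge is either \emph{fixed} or \emph{growing}. A fixed edge has constant positive conductance. A growing edge has a closed interval $W(e)$, its \emph{window}, over which its conductance rises from $0$ to $c_1(e)>0$. The \emph{peak energy} of a fixed edge and the \emph{efficiency} of the network are
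\[
\mathcal E(e)=c(e)\max_\tau d_\tau(e)^2\qquad\text{and}\qquad\sum_{e\ \mathrm{growing}}c_1(e)\min_{\tau\in W(e)}d_\tau(e)^2 .
\]
At any one time the total energy is $\tau\le1$. The sum of the peak energies can be much larger.

\begin{theorem}\label{thm:net}
There are absolute constants $c_0,A_0>0$ such that, for every integer $L\ge1$, some evolving network with at most $e^{A_0L}$ edges has efficiency at least $1-2^{-L}$ and satisfies
\[
\sum_{e\ \mathrm{fixed}}\mathcal E(e)\ge c_0L^2 .
\]
\end{theorem}

The squared logarithm of the size is the order in the Menshov--Rademacher inequality. The construction starts from a grid whose horizontal edges grow and whose vertical edges are fixed. It alternates two operations. The first adds the Hessian of a piecewise quadratic function to the fields, an idea borrowed from convex integration (Conti, Faraco and Maggi 2005, Astala, Faraco and Sz\'ekelyhidi 2008). The second replaces rectangles by parallel sheets, as in diamond graphs and the spaces of Laakso (2000), and lets the sheets grow one after another. Each round raises the vertical drop in the currently growing sheets by a constant on average, and leaves the net current unchanged.

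Because the efficiency is close to one, these networks can be nested, so that one increase in conductance acts on many scales.

\begin{lemma}\label{lem:nest}
For every integer $K\ge1$ there is an evolving network with disjoint sets $F_1,\ldots,F_K$ of fixed edges such that $|F_k|\le\exp(2A_02^k)$ and $\sum_{e\in F_k}\mathcal E(e)\ge c_04^k/2$.
\end{lemma}

Let $\tilde\eps$ be the difference of two independent copies of $\eps$, and let $z_0$ be a median of $|\eps|$.

\begin{proposition}\label{prop:stage}
There are absolute constants $c,A>0$ with the following property. Take a finite schedule in which the resistance between $i$ and $j$ is $1/\Gamma\le1$, an integer $K\ge1$, and $x>0$ with $\Gamma x\ge z_0$. The schedule can be extended by finitely many comparisons, on distinct pairs that each contain a new item, so that the resistance stays at least $1/(2\Gamma)$ and
\begin{equation}\label{stage}
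\sum_{e\ \mathrm{new}}\Pp\Big(\max_n|v_n(e)|\,|\tilde\eps|>x\Big)\ge\frac{c}{\Gamma x^2}\sum_{k=1}^K4^k\min\big\{1,H(4\Gamma x\,e^{A2^k})\big\}.
\end{equation}
The maximum is over the times of the extension.
\end{proposition}

The right side of \eqref{stage} has the same form as the bound in Theorem \ref{thm:max}, which is why the tests are exact.

\section{Discussion}

For a sample mean, a first moment gives the strong law, and a second moment gives both the invariance principle and the law of the iterated logarithm. All three laws persist on arbitrary growing comparison graphs, with $1/R_n$ as the sample size, but only under the stronger tail conditions found here. We add three comments on scope.

\begin{enumerate}
\item \textbf{Particular schedules.} Our tests are necessary for the laws to hold under \emph{all} schedules, and a given schedule may need less. Suppose that $R_n=O((\log n)^{-2-\delta})$ for some $\delta>0$. Applying the Menshov--Rademacher inequality on each range $2^{-h-1}<R_n\le2^{-h}$ shows that a finite variance then gives the strong law. Thus finite variance counterexamples must at times have very many comparisons relative to the information on the pair. A criterion for each individual schedule remains open.

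\item \textbf{Adaptive schedules.} The proofs use nonrandom weights. They do not cover schedules that depend on earlier outcomes.

\item \textbf{Nonlinear estimators.} The divergence in Theorem \ref{thm:slln} is caused by isolated large errors. It would be useful to know which strong laws hold on growing graphs for robust estimators and for Bradley--Terry likelihoods. Lemma \ref{lem:elem}(a) is not available for these.
\end{enumerate}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Astala, K., Faraco, D. and Sz\'ekelyhidi, L. (2008). Convex integration and the $L^p$ theory of elliptic equations. \emph{Ann. Sc. Norm. Super. Pisa} 7, 1--50.
\item Barooah, P. and Hespanha, J. P. (2009). Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.
\item de Boor, C., H\"ollig, K. and Riemenschneider, S. (1993). \emph{Box Splines}. Springer.
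\item Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\item Conti, S., Faraco, D. and Maggi, F. (2005). A new approach to counterexamples to $L^1$ estimates. \emph{Arch. Ration. Mech. Anal.} 175, 287--300.
\item Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.
\item Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
\item Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. arXiv:1608.01532.
\item Kashin, B. S. and Saakyan, A. A. (1989). \emph{Orthogonal Series}. Amer. Math. Soc.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.
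\item Laakso, T. J. (2000). Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincar\'e inequality. \emph{Geom. Funct. Anal.} 10, 111--123.
\item Lai, T. L., Robbins, H. and Wei, C. Z. (1978, 1979). Strong consistency of least squares estimates in multiple regression, I and II. \emph{Proc. Natl. Acad. Sci. USA} 75, 3034--3036; \emph{J. Multivariate Anal.} 9, 343--361.
\item Lai, T. L. and Wei, C. Z. (1982). A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. \emph{Ann. Probab.} 10, 320--335.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, K.-C. (1984). Regression models with infinitely many parameters: consistency of bounded linear functionals. \emph{Ann. Statist.} 12, 601--611.
\item Singh, R., Iliopoulos, G. and Davidov, O. (2024). Least squares for cardinal paired comparisons data. arXiv:2401.07018.
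\item Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{list}}

\appendix
\section{Supplement}

The proofs follow the order of the statements. Those for Section 3 use Theorem \ref{thm:max} and Proposition \ref{prop:stage}, whose proofs do not depend on them.

We use three published inequalities. Let $S=\sum_eV_e$ be a finite sum of independent symmetric random vectors in a separable Banach space. The inequalities of L\'ev\!y and Hoffmann-J{\o}rgensen (Ledoux and Talagrand 1991, Propositions 2.3 and 6.7) give
\begin{align}
\Pp(\max_e\|V_e\|>y)&\le2\,\Pp(\|S\|>y),\label{levy}\\
\Pp(\|S\|>3y)&\le\Pp(\max_e\|V_e\|>y)+4\,\Pp(\|S\|>y)^2.\label{hj}
\end{align}
Next let $Z=\max_m|\sum_eV_{e,m}|$, where the vectors $(V_{e,m})_m$ are independent and centered, $|V_{e,m}|\le U$, and $\sum_e\E V_{e,m}^2\le v$ for each $m$. Talagrand's inequality, in the form of Klein and Rio (2005, Theorem 1.1), gives
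\begin{equation}\label{kr}
\Pp(Z\ge\E Z+y)\le\exp\{-y^2/(2v+4U\E Z+3Uy)\}.
\end{equation}

We also use dyadic chaining. Let $x:[0,1]\to\mathbb R^d$ satisfy
\begin{equation}\label{holder}
\|x(t)-x(t')\|^2\le|t-t'| .
\end{equation}
A sequence as in Theorem \ref{thm:max} lies on such a curve after linear interpolation, rescaling of time and division by $\sqrt{3\rho}$. Cut an interval $I$ into $2^\ell$ equal parts and let $\mathcal D_\ell(I)$ be the list of increments of $x$ over these parts. For $t\in I$, the vector $x(t)-x(\inf I)$ is a sum of at most one element of each $\mathcal D_\ell(I)$, $\ell\ge1$. If the $\zeta_e$ are IID and centered, then $\E\langle\Delta,\pmb\zeta\rangle^4\le3\|\Delta\|^4\E\zeta^4$. Bounding a maximum by a sum therefore gives
\begin{equation}\label{chain}
\Big\|\max_{\Delta\in\mathcal D_\ell(I)}|\langle\Delta,\pmb\zeta\rangle|\Big\|_2\le|I|^{1/2}\|\zeta\|_2,\qquad
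\Big\|\max_{\Delta\in\mathcal D_\ell(I)}|\langle\Delta,\pmb\zeta\rangle|\Big\|_4\le2^{1-\ell/4}|I|^{1/2}\|\zeta\|_4 .
\end{equation}
Finally, integration by parts shows that
\begin{equation}\label{shell}
\E(\eps^2;M_k<|\eps|\le M_{k+1})\le(1+2^{k+1}\log2)H(M_k)\le3\cdot2^kH(M_k).
\end{equation}

\subsection*{Proof of Lemma \ref{lem:elem}:}
\begin{proof}
The weight vectors of the linear unbiased estimators based on $n$ observations form an affine set, and $v_n$ is its element of least norm. For $m\le n$ the set contains $v_m$. Hence $v_m-v_n\perp v_n$, which gives (a). The current $v_n(e)$ is the drop along $e$ of a potential which, by the maximum principle, ranges over an interval of length $R_n$. This gives (b). By Dirichlet's principle, $1/R_n$ is the minimum of $\sum_{e\le n}\{u(i_e)-u(j_e)\}^2$ over $[0,1]$--valued $u$ with $u(i)=1$ and $u(j)=0$. One more edge adds at most $1$ to this sum, which gives (c).
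\end{proof}

\subsection*{Proofs of Theorem \ref{thm:slln} and Corollary \ref{cor:rank}:}

We first give a criterion for divergence.

\begin{lemma}\label{lem:div}
Let $b_n>0$ for $n\ge n_0$, and suppose that $w_e=\sup_{n\ge n_0}|v_n(e)|/b_n$ is finite for each $e$. If $\sum_e\Pp(w_e|\tilde\eps|>x)=\infty$ for every $x>0$, then $\limsup_n|D_n|/b_n=\infty$ with probability one.
\end{lemma}
\begin{proof}
Subtract an independent copy of the errors to obtain $\tilde\eps_e$ and $\tilde D_n$. By independence, $\Pp(\sup_ew_e|\tilde\eps_e|>x)=1$. Apply \eqref{levy} to the vectors $(v_n(e)\tilde\eps_e/b_n)_{n_0\le n\le n_1}$ in the maximum norm and let $n_1\to\infty$. This gives $\Pp(\sup_n|\tilde D_n|/b_n>x)\ge1/2$, so $\Pp(\sup_n|D_n|/b_n>x/2)\ge1/4$ for all $x$. Thus $\{\sup_n|D_n|/b_n=\infty\}$ has positive probability. Since each $w_e$ is finite it is a tail event, and Kolmogorov's zero--one law applies.
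\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{thm:slln}]
Under Condition \ref{c:slln}, $\Lambda$ is finite for $\theta=\max(1,\sigma)$. Lemma \ref{lem:elem}(a) and Theorem \ref{thm:max} give
\[
\Pp\Big(\sup_{n\ge m}|D_n-D_m|>y\Big)\le C\Lambda(R_m-R_\infty)/y^2\to0\qquad\text{as }m\to\infty .
\]
So $D_n$ converges almost surely. It also converges in $L^2$, and the limit has second moment $\sigma^2R_\infty$. This proves Part 1.

Now let Condition \ref{c:slln} fail. By \eqref{series} and the monotonicity of $H$, the right side of \eqref{stage} tends to infinity with $K$, for fixed $\Gamma$ and $x$. Choose a list of pairs in which each pair occurs infinitely often, and build the schedule in stages. At stage $h$, first play all unplayed games within a finite set that contains the items used so far and the $h$th pair of the list. The graph is then complete, so $\Gamma\ge1$ for that pair. Next apply Proposition \ref{prop:stage} to the pair, with $x=z_0+h$ and with $K$ so large that the right side of \eqref{stage} is at least $1$.

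In the resulting schedule every two items meet exactly once. Different stages contribute different edges, so every pair satisfies the hypothesis of Lemma \ref{lem:div} with $b_n=1$. There are countably many pairs, and Part 2 follows.
\end{proof}

\medskip
\begin{proof}[Proof of Corollary \ref{cor:rank}]
The first claim is immediate. For the second, $\{\sup_nD_n=\infty\}$ and $\{\inf_nD_n=-\infty\}$ are tail events. By symmetry they are equally likely, and their union has probability one. Hence each has probability one.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:fclt}:}

For $l\ge0$ write $\eps=\eps'+\eps''$, where $\eps''$ is $\eps\,\mathbb I(|\eps|>M_l)$ minus its mean. Then $\eps'$ is centered, $|\eps'|\le2M_l$ and $\E(\eps')^2\le\sigma^2$. Put
\[
T_l=M_l^{-2}+\sum_{k\ge l}4^kH(M_k).
\]

\begin{lemma}\label{lem:tail}
Under Condition \ref{c:slln}, the inequality of Theorem \ref{thm:max} holds for the errors $\eps''_e$ with $T_l$ in place of $\Lambda$.
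\end{lemma}
\begin{proof}
Let $\theta^2=\max\{M_l^{-2},\E(\eps^2;|\eps|>M_l)\}$, so that $\theta^2\le3T_l$ by \eqref{shell}. Both the standard deviation of $\eps''$ and the modulus of the subtracted mean are at most $\theta$. Hence the envelope of $\eps''$ satisfies $H''(t)\le4H(\max\{M_l,t/2\})$ for $t\ge2\theta$. It follows that $H''(\theta M_k)\le4H(M_l)$ for all $k$. For $k\ge l+2$ we have $\theta M_k/2\ge M_{k-1}$, so also $H''(\theta M_k)\le4H(M_{k-1})$. Summing gives $\theta^2+\sum_k4^kH''(\theta M_k)\le CT_l$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{thm:fclt}]
Take $\sigma=1$. Lemma \ref{lem:elem}(c) gives
\begin{equation}\label{clock}
r-r^2\le R_{n(r)}\le r .
\end{equation}
So, by Lemma \ref{lem:elem}(a), the covariance of $X_r(u)$ and $X_r(u')$ tends to $\min(u,u')$. By Lemma \ref{lem:elem}(b), each weight in $X_r(u)$ is at most $\sqrt r$ in modulus. Lindeberg's theorem gives convergence of the finite--dimensional distributions. Theorem \ref{thm:slln} shows that $X_r$ is continuous at $0$.

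For tightness write $X_r=X_r'+X_r''$ according to $\eps=\eps'+\eps''$. By Lemma \ref{lem:tail}, the oscillation of $X_r''$ on $(0,1]$ exceeds $y$ with probability at most $CT_l/y^2$. Cut $(0,1]$ into $1/\delta$ intervals of length $\delta\ge r$. On each of them $R_{n(ru)}/r$ varies by at most $2\delta$, by \eqref{clock}. Summing the second bound in \eqref{chain} over $\ell$ shows that the oscillation of $X_r'$ on one interval has $L^4$ norm at most $CM_l\sqrt\delta$. Hence $X_r$ oscillates by more than $2y$ on some interval with probability at most
\[
CT_l/y^2+CM_l^4\delta/y^4 .
\]
Choosing $l$ large and then $\delta$ small proves tightness. None of the bounds depends on the schedule. Finally, $R_n=R_m$ implies $v_n=v_m$, so $\sup_u|X_r(u)|=\sup_{n\ge n(r)}|D_n|/\sqrt r$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lil}:}
\begin{proof}[Proof of Part 1]
Take $\sigma=1$ and fix $q>1$. Constants may depend on $q$ and on the error law. Let $n_h=n(q^{-h})$, $r_h=R_{n_h}$ and $Z_h=D_{n_h}/\sqrt{r_h}$. By \eqref{clock}, $r_h\sim q^{-h}$, so $\log\log(1/r_h)\sim\log h$.

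\emph{Step 1: oscillations.} Let $\rho_h=r_h-r_{h+1}\sim(1-1/q)q^{-h}$. Truncate the errors at $M_l$, where $l=l(h)$ is the largest index with $M_l\le q^{h/4}$. Then $2^{l(h)}\asymp h$. Let $O_h$, $O_h'$ and $O_h''$ denote $\max_{n_h\le n\le n_{h+1}}|D_n-D_{n_h}|$ computed from $\eps$, $\eps'$ and $\eps''$. By Lemma \ref{lem:tail} and \eqref{series}, summing over large $h$,
\[
\sum_h\Pp\big(O_h''>\sqrt{\rho_h\log h}\big)\le C\sum_h\frac{T_{l(h)}}{\log h}\le C\sum_{l\ge1}\frac{2^l}{l}T_l\le C+C\sum_{k\ge1}\frac{8^k}{k}H(M_k)<\infty .
\]
Theorem \ref{thm:max} and Lemma \ref{lem:tail} also give $\E O_h'\le\E O_h+\E O_h''\le C\sqrt{\rho_h}$. By Lemma \ref{lem:elem}(b), inequality \eqref{kr} applies to $O_h'$ with $v=\rho_h$ and $U=4q^{-3h/4}$. It yields $\Pp(O_h'>\E O_h'+2\sqrt{\rho_h\log h})\le h^{-2+o(1)}$. Therefore, almost surely,
\begin{equation}\label{osc}
O_h\le4\sqrt{\rho_h\log h}\qquad\text{for all large }h .
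\end{equation}

\emph{Step 2: Gaussian comparison.} Let $Z_h^*$ be defined like $Z_h$ but with standard normal errors. Let $g_h$ be further independent standard normal variables, and fix $\delta\in(0,1)$. We claim that the laws of
\[
(Z_h+\delta g_h)_{K\le h<2K}\qquad\text{and}\qquad(Z_h^*+\delta g_h)_{K\le h<2K}
\]
are within $C_\delta K^{-1/2}$ in total variation.

Write $(Z_h)_{K\le h<2K}=\sum_ex_e\eps_e$. Then $\sum_e\|x_e\|^2=K$, and $\|x_e\|\le y:=\sqrt Kq^{-K/2}$ by Lemma \ref{lem:elem}(b). For a Borel set $F\subseteq\mathbb R^K$, the second and third derivatives of $x\mapsto\Pp(x+\delta\pmb g\in F)$ along any unit vector are bounded by a constant depending only on $\delta$. Replace the errors by normal ones, one at a time, and use Taylor's formula. The total variation distance is then at most
\[
C_\delta K\big[\E\{\eps^2\min(1,y|\eps|)\}+y\big]\le C_\delta K\big[\sqrt y+y+\E(\eps^2;|\eps|>y^{-1/2})\big].
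\]
By \eqref{series} and \eqref{shell}, $\E(\eps^2;|\eps|>M_l)\le Cl4^{-l}$. So the last expectation in the display is $O(K^{-2}\log K)$, and the claim follows.

\emph{Step 3: upper bound.} The union bound shows that $\max_{K\le h<2K}|Z_h^*+\delta g_h|$ exceeds $(1+2\delta)\sqrt{2\log K}$ with probability at most $2K^{-\delta}$. Apply Step 2 and the Borel--Cantelli lemma with $K$ running through the powers of $2$. Since $|g_h|\le2\sqrt{2\log h}$ eventually and $\delta$ is arbitrary, $\limsup_h|Z_h|/\sqrt{2\log h}\le1$ almost surely. Together with \eqref{osc}, and letting $q\downarrow1$, this gives the upper bound.

\emph{Step 4: lower bound.} Let $q>4$. By Lemma \ref{lem:elem}(a), distinct $Z_h^*$ with large indices have correlation at most $2q^{-1/2}$. By Slepian's lemma,
\[
\Pp\Big(\max_{K\le h<2K}(Z_h^*+\delta g_h)\ge\big\{(1-2q^{-1/2})^{1/2}-\delta\big\}\sqrt{2\log K}\Big)\to1 .
\]
By Step 2 the same holds for $Z_h$. The corresponding events thus occur for infinitely many $K$ almost surely, and
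\[
\limsup_hZ_h/\sqrt{2\log h}\ge(1-2q^{-1/2})^{1/2}-3\delta .
\]
Let $\delta\downarrow0$ and $q\to\infty$. The argument applies equally to $-\eps$.
\end{proof}

\medskip
\begin{proof}[Proof of Part 2]
Choose $k_0$ such that $e^{(A+2)2^k}\le M_{k+k_0}$ for all $k$, and put
\[
\Theta_h=\min\Big\{1,\sum_{k:\,2^k\ge h}4^k\min\{1,H(M_{k+k_0})\}\Big\}.
\]
We have $\sum_{h\ge2}\Theta_h/\log h=\infty$. This is clear if $\Theta_h=1$ for all $h$. Otherwise it follows by interchanging the sums, because the second series in \eqref{series} diverges. So there are numbers $1\le\lambda_h\le h$ with $\lambda_h\to\infty$ and $\sum_h\Theta_h/(\lambda_h^2\log h)=\infty$.

Fix a pair and build the schedule in stages, starting from a large $h$. At stage $h$, compare the pair directly until $1/R_n\ge4^h$. Then $4^h\le\Gamma\le4^h+1$, by Lemma \ref{lem:elem}(c). Apply Proposition \ref{prop:stage} with $x=x_h=\lambda_h2^{-h}\sqrt{\log h}$. Afterwards $1/R_n\le2\Gamma\le4^{h+1}$, as the next stage requires. For large $h$ we have $4z_0\le4\Gamma x_h\le e^{2h}$. Taking $K$ large therefore makes the right side of \eqref{stage} at least $c\,\Theta_h/(\lambda_h^2\log h)$.

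Let $b_n=\sqrt{R_n\log\log(1/R_n)}$. During the extension at stage $h$ we have $b_n\le Cx_h/\lambda_h$, and $\sup_n|v_n(e)|/b_n$ is finite by Lemma \ref{lem:elem}(b). Lemma \ref{lem:div} now applies.
\end{proof}

\subsection*{Proofs of Theorem \ref{thm:max} and Corollary \ref{cor:lm}:}
\begin{proof}[Proof of Theorem \ref{thm:max}]
By scaling, take $\theta=1$ and $\Lambda<\infty$. It suffices to consider a curve satisfying \eqref{holder} with $x(0)=0$, and to show that $Z(\pmb\eps)=\sup_{t<1}|\langle x(t),\pmb\eps\rangle|$ exceeds $y$ with probability at most $C\Lambda/y^2$.

\emph{Step 1: independent scales.} For each $e$ let
\[
\xi_e=\sum_{m=1}^{N_e}\eps_{e,m}-\sum_{m=1}^{N_e^*}\eps^*_{e,m},
\]
where $N_e,N_e^*$ are Poisson with mean one, the summands are copies of $\eps$, all variables are independent, and $\eps_{e,1}=\eps_e$. Then $\E(\pmb\xi\mid\pmb\eps)=(1-1/\mathrm e)\pmb\eps$. By Jensen's inequality $Z(\pmb\eps)\le2\E\{Z(\pmb\xi)\mid\pmb\eps\}$, and so $\Pp\{Z(\pmb\eps)>4y\}\le\E\{Z(\pmb\xi)-y\}_+/y$. It is thus enough to prove the tail bound for $Z(\pmb\xi)$.

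Put a summand in class $0$ if its modulus is at most $M_0$, and in class $k\ge1$ if its modulus lies in $(M_{k-1},M_k]$. This splits $\pmb\xi$ into independent symmetric vectors $\pmb\xi^k$. Let $h_0=1$ and $h_k=H(M_{k-1})$. Then $\sum_k4^kh_k\le4\Lambda$, and by \eqref{shell} and $\sigma\le1$,
\begin{equation}\label{class}
\begin{gathered}
\Pp(\eps\text{ is in class }k,\ |\eps|>z)\le h_k/z^2\quad\text{for all }z>0,\\
\E(\xi^k_e)^2\le C\min(1,2^kh_k),\qquad \E(\xi^k_e)^4\le CM_k^2 .
\end{gathered}
\end{equation}
Let $\mathcal I_k$ be the partition of $[0,1)$ into half--open intervals of length $2^{-7k}$, and let $I_k(t)$ be the interval containing $t$. Define
\[
V_k=\max_{I\in\mathcal I_k}|\langle x(\inf I),\pmb\xi^k\rangle|,\qquad O_{k,I}=\sup_{t\in I}|\langle x(t)-x(\inf I),\pmb\xi^k\rangle| .
\]
Then $Z(\pmb\xi)\le\sum_kV_k+\sup_t\sum_kO_{k,I_k(t)}$. By \eqref{chain}, \eqref{class} and the Cauchy--Schwarz inequality,
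\begin{equation}\label{coarse}
\Big\|\sum_kV_k\Big\|_2\le C\sum_kk\,(2^kh_k)^{1/2}\le C\Lambda^{1/2}.
\end{equation}

\emph{Step 2: one interval.} Fix $I\in\mathcal I_k$ and $y\ge2^{-k}$, and let $J=2^{k+2}$. Use the first bound in \eqref{chain} for $\ell\le J$ and the second for $\ell>J$. This gives $\E O_{k,I}^2\le C4^k|I|$.

Next let $w_e=\sup_{t\in I}|x_e(t)-x_e(\inf I)|$ and $w'_e=\sum_{\ell\le J}\max_{\Delta\in\mathcal D_\ell(I)}|\Delta_e|$. Then $w_e\le w_e'+M_k^{-2}$ and $\|w'\|\le J|I|^{1/2}$. A summand $\zeta$ of class $k$ has $|\zeta|M_k^{-2}\le M_k^{-1}\le y/2$. So $|\zeta|w_e>y$ implies $|\zeta|w'_e>y/2$. By \eqref{class}, the expected number of such summands, over all $e$, is at most $8h_kJ^2|I|/y^2$.

Write each compound Poisson variable $\xi^k_e$ as a sum of $m$ IID pieces and apply \eqref{hj} in the supremum norm on $I$. As $m\to\infty$, the probability that some piece contains two summands tends to zero. We obtain
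\begin{equation}\label{one}
\Pp(O_{k,I}>3y)\le\frac{C4^kh_k|I|}{y^2}+\frac{C16^k|I|^2}{y^4}\le\frac{Ca_k|I|}{y^2},\qquad y\ge2^{-k},
\end{equation}
where $a_k=4^kh_k+2^{-k}$. Note that $\sum_ka_k\le6\Lambda$.

\emph{Step 3: large oscillations rarely coincide.} We may assume $y^2\ge\Lambda\ge1$. By \eqref{one}, the probability that some $O_{k,I}$ exceeds $3y$ is at most $C\Lambda/y^2$. Consider also the event that there are $k<l$, $I\in\mathcal I_k$ and $I'\in\mathcal I_l$, with $I'\subset I$, such that both $O_{k,I}$ and $O_{l,I'}$ exceed $3y2^{-k}$. By independence of the classes and \eqref{one}, its probability is at most
\[
C\sum_{k<l}\ \sum_{I'\in\mathcal I_l}\frac{a_k2^{-7k}4^k}{y^2}\cdot\frac{a_l|I'|4^k}{y^2}\le\frac{C\Lambda^2}{y^4}\le\frac{C\Lambda}{y^2}.
\]
Suppose that neither event occurs, and fix $t$. Let $k_1<k_2<\cdots$ be the indices with $O_{k,I_k(t)}>3y2^{-k}$. The term with index $k_1$ is at most $3y$, and the term with index $k_{m+1}$ is at most $3y2^{-k_m}$. The remaining terms sum to at most $6y$. Hence $\sum_kO_{k,I_k(t)}\le15y$ for every $t$. With \eqref{coarse}, this completes the proof.
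\end{proof}

\medskip
\begin{proof}[Proof of Corollary \ref{cor:lm}]
The proof of Lemma \ref{lem:elem}(a) holds for any such design, and it is the only property of the weights used for Theorem \ref{thm:slln}(1). Necessity follows from Theorem \ref{thm:slln}(2).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:net}:}
\begin{proof}
\emph{Step 1: constants.} We need a $C^1$ function $\psi$ on $\mathbb R^2$, with compact support in $(0,1)^2$, which is a polynomial of degree at most two on each cell of a finite polygonal partition. Writing subscripts for partial derivatives, we also require that $\nabla\psi$ be $1$--Lipschitz and that
\[
\chi=\iint\psi_{11}\psi_{12}>0 .
\]
To obtain it, start from any nonzero compactly supported piecewise quadratic $C^1$ function $f$, such as the Zwart--Powell box spline (de Boor et al.\ 1993). For the function $f(z_1+Tz_2,z_2)$ the integral equals $T\iint f_{11}^2+\iint f_{11}f_{12}$, which is positive for large $T$. Now dilate, translate and multiply by a small constant.

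Note that $\iint\psi_{11}=\iint\psi_{22}=0$ and $\chi\le1$. Put $\kappa=\chi/8$ and $\eta=\kappa/8\le1/64$. Let $N_0$ be a power of $2$ such that $\psi$ vanishes within distance $2/N_0$ of the boundary of the unit square. Let $a$ be the piecewise linear function on $[0,1]$ with values $0,\eta,0,-\eta,0$ at $0,\frac14,\frac12,\frac34,1$. Then $\int a=0$ and $\int a^2=\eta^2/3$.

Call a dyadic subsquare of $[0,1]^2$ \emph{clean} if $\psi$ is a single polynomial on the concentric closed square with three times the side length. The maximal clean squares partition $[0,1]^2$ up to a null set. Those with side less than $2^{-h}$ lie within distance $C2^{-h}$ of finitely many segments, so their total area is at most $C2^{-h}$. Hence, if a maximal clean square is chosen with probability equal to its area and has side $2^{-h}$, then $\bar h=\E h$ is finite.

\emph{Step 2: patches.} Let $N=N_02^{A_1L}$, where the integer $A_1$ is fixed in Step 6. Until then, potentials and currents are multiplied by $N$. Start with the vertex set $\{0,\ldots,N\}^2$. Each \emph{site} $z\in\{0,\ldots,N-1\}^2$ owns two edges. Its horizontal edge $(z,z+\mathbf e_1)$ has conductance $\tau$, and its vertical edge $(z,z+\mathbf e_2)$ has conductance $1$. Merge the column $z_1=0$ into the source and the column $z_1=N$ into the sink. The loops this creates carry no current and are discarded at the end. The potential $N-z_1$ satisfies the node law, with net current $N\tau$.

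A \emph{patch} is a copy of the sites $\{0,\ldots,n_1-1\}\times\{0,\ldots,n_2-1\}$ with the edges they own, where $n_1,n_2\ge N_0$ are powers of $2$. Its interior vertices, those with $0<z_1<n_1$ and $0<z_2<n_2$, meet no other edges. At each time its horizontal edges have a common drop $P$ and a common current $S$. Its vertical edges have a common drop $Q$ and a common fixed conductance $g$. The horizontal edges have a common window. Parametrizing this window affinely by $s\in[0,1]$, we require that, for some $p>0$,
\begin{equation}\label{patch}
\begin{gathered}
P=p(1+\nu s),\qquad S=gs/p,\qquad Q\text{ is affine in }s,\\
|\nu|\le\kappa,\qquad|Q(1)-Q(0)|\le1,\qquad\lambda:=n_2/(n_1p)\in[1/2,2].
\end{gathered}
\end{equation}
The \emph{mass} of the patch is $gn_1n_2/N^2$ and its \emph{level} is $\bar Q=\int_0^1Q\,ds$. The initial grid is a patch of mass $1$ and level $0$.

\emph{Step 3: perturbing a patch.} Put $\Psi(z)=n_1n_2\,\psi(z_1/n_1,z_2/n_2)$ and $\phi(z)=\Psi(z)-\Psi(z-\mathbf e_1)$. The function $\phi$ is supported on the interior vertices. Define
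\begin{gather*}
\alpha(z)=\{\phi(z+\mathbf e_1)-\phi(z)\}/p,\qquad\beta(z)=\phi(z+\mathbf e_2)-\phi(z),\\
\gamma(z)=p\,\{\Psi(z+\mathbf e_2)-2\Psi(z)+\Psi(z-\mathbf e_2)\}.
\end{gather*}
These vanish off the sites of the patch. They are local averages of $\lambda\psi_{11}$, $\psi_{12}$ and $\psi_{22}/\lambda$. So $|\alpha|,|\gamma|\le2$ and $|\beta|\le1$.

During the window, subtract $a(s)\phi(z)$ from the potential and $ga(s)\gamma(z)/p$ from the horizontal currents. Keep the vertical conductances, and change nothing outside the window. At site $z$ the new fields are
\[
P'=p(1+\nu s+a\alpha),\qquad S'=\frac gp(s-a\gamma),\qquad Q'=Q+a\beta .
\]
The change in the net outflow from a vertex $z$ is
\[
ga\big[\beta(z)-\beta(z-\mathbf e_2)-\{\gamma(z)-\gamma(z-\mathbf e_1)\}/p\big],
\]
which is zero because difference operators commute. So the node law and the net current are preserved.

We have $2/3\le P'/p\le4/3$, and we define the new horizontal conductance to be $c'=S'/P'$. It agrees with the old one at both ends of the window. With a dot denoting $d/ds$, direct expansion gives
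\begin{equation}\label{omega}
P'^2\dot c'=P'\dot S'-S'\dot P'=g\omega,\qquad\omega=1+(\alpha+\nu\gamma)(a-s\dot a)-\gamma\dot a .
\end{equation}
Since $|\omega-1|\le23\eta<1$, the conductance $c'$ is increasing, and we still have an evolving network. The function $\omega$ is constant on each quarter of the window. Integrating by parts and using $\int a=0$ gives
\begin{equation}\label{ints}
\int_0^1\omega\,ds=1,\qquad\int_0^1a\,\omega\,ds=\frac32(\alpha+\nu\gamma)\int_0^1a^2\,ds=\frac{\eta^2}2(\alpha+\nu\gamma).
\end{equation}

\emph{Step 4: branching.} A maximal clean square of side $2^{-h}$ corresponds to a rectangle of $2^{-h}n_1\times2^{-h}n_2$ sites. Suppose that both sides are at least $2N_0$. On this rectangle $(\alpha,\beta,\gamma)$ equals the constant $(\lambda\psi_{11},\psi_{12},\psi_{22}/\lambda)$, so the new fields do not depend on the site.

Replace the rectangle by four sheets. The sheets share the boundary vertices. Each has its own copy of the interior vertices and of the edges, and all carry the same potentials. Let $W_l=[s_{l-1},s_l]$, where $s_l=l/4$. Sheet $l$ receives the part of the horizontal conductance gained during $W_l$. That is, its horizontal conductance is zero before $W_l$, equals $c'(s)-c'(s_{l-1})$ on $W_l$, and is constant afterwards. Its vertical conductance is
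\[
g_l=g\int_{W_l}\omega\,ds>0 .
\]
The four conductances of each edge add up to the old one; for vertical edges this is \eqref{ints}. So the node law persists at the shared vertices. It holds at the copied vertices because the currents are uniform within each sheet.

We check \eqref{patch} for sheet $l$, with window $W_l$ and $p_l=P'(s_{l-1})$. On $W_l$ its horizontal current $S_l=S'-c'(s_{l-1})P'$ is affine and starts at zero. It satisfies $P'\dot S_l-S_l\dot P'=g\omega$. Evaluating this at $s_{l-1}$ gives $p_lS_l(s_l)=g_l$, as required. Further,
\[
|\nu_l|\le\tfrac32(\kappa/4+2\eta)\le\kappa,\qquad|Q'(s_l)-Q'(s_{l-1})|\le\tfrac14+\eta\le1 .
\]
The new value of $\lambda$ is $\lambda p/p_l\in[3/8,3]$. If it exceeds $2$, regard the sheet as two patches by halving its second side. If it is below $1/2$, halve its first side. In all cases \eqref{patch} holds. We call the resulting patches the \emph{children} of the original patch.

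Apply Steps 3 and 4 for $L$ generations. Rectangles with a side below $2N_0$ are not branched and are left alone thereafter.

\emph{Step 5: drift of the level.} The formulas for the parameters of the children make sense for every maximal clean square, even when the rectangle is too small to be branched. Call the resulting parameter lists formal children. By \eqref{ints}, those arising from one square have total mass equal to the area of the square times the mass of the parent. Choosing a formal child with probability proportional to mass therefore defines a Markov chain. Under this chain, the probability of reaching a given descendant is its mass. Let $\bar Q_m$ be the level after $m$ steps.

We have $|\bar Q_{m+1}-\bar Q_m|\le\frac12+\eta\le1$. Since $\omega$ is constant on each $W_l$, the conditional mean of $\bar Q_{m+1}$ is
\[
\iint_{[0,1]^2}\int_0^1(Q+a\beta)\,\omega\,ds,\qquad\text{with }(\alpha,\beta,\gamma)=(\lambda\psi_{11},\psi_{12},\psi_{22}/\lambda).
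\]
By \eqref{omega}, $\iint\omega=1$ for each $s$, so the term involving $Q$ equals $\bar Q_m$. By \eqref{ints}, the other term is
\[
\frac{\eta^2}{2}\Big(\lambda\chi+\frac\nu\lambda\iint\psi_{12}\psi_{22}\Big)\ge\frac{\eta^2}2\Big(\frac\chi2-2\kappa\Big)=\frac{\eta^2\chi}8=:\delta .
\]
Thus $\E\bar Q_L\ge\delta L$. Since $\bar Q_L\le L$, it follows that $\Pp(\bar Q_L\ge\delta L/2)\ge\delta/2$.

\emph{Step 6: peak energy.} Let $2^{-h_m}$ be the side of the square chosen at step $m$. In that step each side of the patch shrinks by a factor of at most $2^{h_m+1}$. Take $A_1=\lceil4(\bar h+1)/\delta\rceil$. By Markov's inequality, $\sum_{m\le L}(h_m+1)\le A_1L$ with probability at least $1-\delta/4$. On this event every rectangle along the chain has sides at least $2N_0$, so it is actually branched.

Consequently the actual patches of generation $L$ with level at least $\delta L/2$ have total mass at least $\delta/4$. They have disjoint edge sets. Now divide the potentials by $N$. The vertical edges of a patch have total peak energy at least its mass times its squared level. Hence
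\[
\sum_{e\ \mathrm{fixed}}\mathcal E(e)\ge\delta^3L^2/16 .
\]

\emph{Step 7: efficiency and size.} The sum over horizontal edges of $\int d_\tau(e)^2\,dc_\tau(e)$ equals $1$ for the initial grid. Step 3 preserves it, by \eqref{omega} and \eqref{ints}, and so does Step 4. All potentials are affine on the $4^L$ consecutive time intervals of length $4^{-L}$. On an interval in which an edge grows, its drop is positive and varies by a factor of at most $2$.

Cut each of these intervals into $2^{L+1}$ equal parts. Replace each horizontal edge by parallel edges, one for each part in which it grows, carrying the conductance gained in that part. On its window, the drop of a new edge varies by a factor of at most $1+2^{-L-1}$. So the efficiency is at least $(1+2^{-L-1})^{-2}\ge1-2^{-L}$. Each site has at most $4^L$ copies. The number of edges is therefore at most $2N^2\cdot4^L\cdot4^L2^{L+1}\le e^{A_0L}$.
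\end{proof}

\subsection*{Proof of Lemma \ref{lem:nest}:}
\begin{proof}
Given evolving networks $\mathcal N$ and $\mathcal N'$, replace every growing edge $e$ of $\mathcal N$ by a copy of $\mathcal N'$ whose source and sink are the ends of $e$. Multiply the conductances of the copy by $c_1(e)$, and run it at time $\vartheta(\tau)=c_\tau(e)/c_1(e)$. Its potential is $d_\tau(e)u'_{\vartheta(\tau)}$ plus the potential at its sink. The net current through the copy is $c_1(e)d_\tau(e)\vartheta(\tau)=c_\tau(e)d_\tau(e)$. So the result is an evolving network, and the old potentials are unchanged.

The time $\vartheta$ runs continuously through $[0,1]$ while $\tau$ runs through $W(e)$. Hence the new fixed edges have total peak energy at least the efficiency of $\mathcal N$ times the total peak energy of $\mathcal N'$. Give the copy of a growing edge $f$ of $\mathcal N'$ the window $\{\tau\in W(e):\vartheta(\tau)\in W(f)\}$. The new efficiency is then at least the product of the two efficiencies. The number of edges is at most the product of the two numbers of edges.

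Substitute in turn the networks of Theorem \ref{thm:net} with $L=2,4,\ldots,2^K$. Let $F_k$ consist of the fixed edges introduced with $L=2^k$. The claims follow from $2+\cdots+2^k\le2^{k+1}$ and $\prod_{k\ge1}(1-2^{-2^k})\ge1/2$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:stage}:}
\begin{proof}
For $1\le k\le K$ choose $z_k\ge4\Gamma x\,e^{A2^k}$ with
\begin{equation}\label{zk}
z_k^2\,\Pp(|\eps|>z_k)\ge\tfrac12\min\{1,H(4\Gamma x\,e^{A2^k})\},
\end{equation}
and let $y_k=4\Gamma x/z_k\le e^{-A2^k}$. Take the network of Lemma \ref{lem:nest}, and let $F_k'$ be the set of $e\in F_k$ with $\mathcal E(e)\ge4y_k$. The other edges of $F_k$ contribute at most $4y_k|F_k|$. So, if the absolute constant $A$ is large enough, $\sum_{e\in F_k'}\mathcal E(e)\ge c_04^k/4$.

For $e\in F'_k$ let $\bar d_e=\max_\tau|d_\tau(e)|$. At each time the current decomposes into source--to--sink paths of total value $\tau\le1$, along which the potential falls from $1$ to $0$. Hence $\bar d_e\le1$ and $c(e)\bar d_e\le1$. The product of these two numbers is $\mathcal E(e)$, so each is at least $4y_k$. Put
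\[
q_e=\lfloor\bar d_e/(2y_k)\rfloor\ge\max\{2,\bar d_e/(4y_k)\},\qquad p_e=\lfloor\Gamma c(e)q_e\rfloor .
\]
Since $\Gamma c(e)q_e\ge1$, we have $p_eq_e\ge\Gamma c(e)q_e^2/2\ge\Gamma\mathcal E(e)/(32y_k^2)$.

Multiply all conductances by $\Gamma$. Replace each $e\in F_k'$ by $p_e$ parallel paths of $q_e$ unit resistors, together with one edge of conductance $\Gamma c(e)-p_e/q_e\ge0$. This leaves the potentials of the old vertices unchanged. Call these unit resistors $k$--edges. There are at least $c\,\Gamma4^k/y_k^2$ of them, and each has a drop of modulus at least $2y_k$ at some time. Finitely many times $\tau_1<\cdots<\tau_m$ suffice for all of them.

Replace each growing edge by $m$ parallel edges that carry its successive increments of conductance at these times. Delete the edges of conductance zero. For a given edge set, the drops under a unit voltage depend continuously on the positive conductances. So we may lower the conductances of all edges, other than the unit resistors above, to nearby positive rationals while keeping the drop of every $k$--edge at least $y_k$ at its time. Realize a rational conductance $p/q$, written with $q\ge2$, by $p$ parallel paths of $q$ unit resistors.

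Identify the source and the sink with $i$ and $j$, and let all other vertices be new items. Schedule first the comparisons that come from fixed edges, and then those of the $m$ successive increments. Every path has length at least two, so the pairs are distinct and each contains a new item. The new graph is in parallel with the old one, and its effective conductance never exceeds $\Gamma$. Thus $R_n\ge1/(2\Gamma)$ throughout.

The unit current is $R_n$ times the current under a unit voltage. Hence every $k$--edge has $\max_n|v_n(e)|\ge y_k/(2\Gamma)=2x/z_k$. Since $z_k/2\ge z_0$,
\[
\Pp\Big(\max_n|v_n(e)|\,|\tilde\eps|>x\Big)\ge\Pp(|\tilde\eps|>z_k/2)\ge\tfrac12\Pp(|\eps|>z_k).
\]
There are at least $c\,4^kz_k^2/(\Gamma x^2)$ such edges. Summing over $k$ and using \eqref{zk} gives \eqref{stage}.
\end{proof}

\end{document}
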